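# Calibrating the Average of Ranked Range for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate objective for classification should lead to the Bayes rule when it is minimized. The average of ranked range (AoRR) discards the largest fraction $\mu$ of the individual losses and averages the next fraction $\nu-\mu$. Its known calibration guarantee covers two classes and an auxiliary objective with frozen thresholds. We analyze the AoRR objective itself, for any number $l$ of classes and every symmetric, convex, calibrated individual loss. Each such loss has an index $\kappa\in(0,1/2]$ such that AoRR is calibrated, with an excess risk bound, whenever the Bayes error lies in $[\mu,\mu+\kappa(\nu-\mu))$. No larger constant is valid, and the interval is exact if $\mu=0$ or $\kappa=1/2$. Cross-entropy has $\kappa=1/2$ for every $l$, whereas the exponential loss has $\kappa=1/l$. For cross-entropy we also find the optimal excess risk bound, which does not depend on $l$.

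## 1 Introduction

A learning objective combines an individual loss, which scores one sample, with an aggregate loss, which merges the scores. For the average, it is well understood when minimizing the objective gives the Bayes rule, both with two classes [1] and with many [13, 15]. Aggregate losses based on ranking fall outside this theory, because the weight of each sample depends on the losses of all the others.

Two such aggregate losses have been analyzed for binary classification. Fan et al. [2] show that the average top-$k$ (AT$_k$) loss is calibrated when $k/n$ exceeds the optimal surrogate risk, and give a weaker necessary condition. Hu, Ying, Wang and Lyu [4] introduce the AoRR loss, which also removes the $m$ largest losses. They write it as a min-max problem with two thresholds and assume that optimal values $\lambda^*<\hat\lambda^*$ exist. Their Theorem 2 states that, with these values frozen, some minimizer has the Bayes sign. The later works [3, 5] also freeze the thresholds. With many classes, [6] studies $f$-divergence robust risks and obtains Bayes optimality under the worst-case reweighting, and [8] shows that the top-$k$ threshold distorts the minimizers of proper losses. Those objectives do not discard large losses.

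Freezing the thresholds can hide a failure. Take one input with $\Pr(Y=1)=0.8$, the hinge loss, $m/n=0.1$ and $k/n=0.3$. The optimal AoRR value is $1$, attained by the score $1$ with $\lambda^*=0<\hat\lambda^*=2$, so Theorem 2 of [4] applies. Yet the score $-\varepsilon$ has AoRR value $1+\varepsilon$ and error $0.8$.

In this work, we study all minimizing sequences of the actual AoRR objective, for any number of classes. With more than two classes, the answer turns out to depend strongly on the individual loss. Our results are the following.

- We define the *tie index* $\kappa$ of an individual loss, and prove calibration and an excess risk bound when the Bayes error lies in the first fraction $\kappa$ of the ranked range. No minimizer or optimal threshold is assumed to exist.
- We prove that $\kappa$ is the best possible constant. The condition is exact for AT$_k$ with every loss in our class, and for AoRR whenever $\kappa=1/2$.
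- We compute $\kappa$ for the standard losses. It equals $1/2$ for cross-entropy, generalized cross-entropy and the Brier loss, and $1/l$ for the exponential loss.
- We determine the optimal excess risk bound for cross-entropy. For the exponential loss, we locate the calibration threshold up to an absolute constant for every ranked range.

## 2 Ranked Range Risk

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,l\}$, where $l\ge2$. Let $\Sigma\subset\mathbb R^l$ be the probability simplex, with vertices $e_1,\dots,e_l$, and let $\eta(x)\in\Sigma$ be the conditional distribution of $Y$. For $q\in[0,\infty)^l$, write
$$|q|=\sum_y q_y,\qquad \operatorname{err}(q)=|q|-\max_y q_y .$$
Inequalities, scalar shifts and the hinge $[\cdot]_+$ act on vectors entrywise.

A score vector $t\in\mathbb R^l$ predicts $\hat y(t)$, the first index of a largest entry. A measurable $f:\mathcal X\to\mathbb R^l$ has error $\mathcal R(f)=\Pr(\hat y(f(X))\ne Y)$. The Bayes error is $\mathcal R^*=\mathbb E\operatorname{err}(\eta(X))$.

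Given an individual loss $s(t,y)\ge0$, put $Z_f=s(f(X),Y)$ and $Z_f^\downarrow(u)=\inf\{z\ge0:\Pr(Z_f>z)\le u\}$. Fix $0\le\mu<\nu<1$, the limits of $m/n$ and $k/n$. The AoRR risk and its optimal value are
$$\mathcal L(f)=\frac1{\nu-\mu}\int_\mu^\nu Z_f^\downarrow(u)\,du,\qquad \mathcal L^*=\inf_f\mathcal L(f).\tag{1}$$
For integrable $Z_f$ this is the population objective of [4], because $\int_0^\nu Z_f^\downarrow=\min_\lambda\{\nu\lambda+\mathbb E[Z_f-\lambda]_+\}$ [11]. The case $\mu=0$ is AT$_k$.

We take $s$ to be continuous in $t$ and shifted so that $\inf s=0$. Write $\mathbf s(t)=(s(t,1),\dots,s(t,l))$, and for $\lambda\ge0$ set
$$H_\lambda(q)=\inf_t\langle q,[\mathbf s(t)-\lambda]_+\rangle,\qquad H=H_0 .$$
We assume the following throughout.

- **(S1) Symmetry.** Permuting $t$ permutes $\mathbf s(t)$ in the same way, and $s(t,\hat y(t))=\min_y s(t,y)$.
- **(S2) Convexity.** The set $S=\{v\in\mathbb R^l:v\ge\mathbf s(t)\text{ for some }t\}$ is convex.
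- **(S3) Calibration of the average loss.** If $q\in\Sigma$ and $q_b<\max q$, then $\inf_{t:\hat y(t)=b}\langle q,\mathbf s(t)\rangle>H(q)$.

Condition (S2) holds if $s$ is convex in the scores or in their softmax. Every margin loss in Theorem 2 of [4] satisfies all three conditions, with margin $\pm(t_1-t_2)$. Indeed, such a loss is non-increasing and convex, and a convex margin loss with a negative derivative at $0$ is calibrated [1].

## 3 AoRR Aggregate Loss with Many Classes

The AoRR risk does not reward lowering a loss that is already below the level $\lambda=Z_f^\downarrow(\nu)$. This becomes harmful when a wrong prediction fits under that level. The critical level is the loss of a tie between two labels,
$$h=H(\tfrac12,\tfrac12,0,\dots,0).$$
We therefore measure how much label noise is needed to push all optimal losses up to $h$. Define
$$U_\lambda=\{q\in\Sigma:\lambda+H_\lambda(q)=H(q)\},\qquad \kappa_\lambda=\min_{q\in U_\lambda}\operatorname{err}(q),\tag{2}$$
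with $\kappa_\lambda=1$ if $U_\lambda$ is empty. Thus $q\in U_\lambda$ means that raising every loss to at least $\lambda$ leaves the optimal conditional risk unchanged. The **tie index** of $s$ is $\kappa=\kappa_h$. It does not depend on $P$, $\mu$ or $\nu$.

Our bound uses a variant of the $\psi$-transform of [1, 15] that keeps track of the Bayes error. Call $(\beta,\gamma)\in[0,\infty)^2$ *$\lambda$-admissible* if
$$\langle q,[\mathbf s(t)-\lambda]_+\rangle-H_\lambda(q)\ \ge\ \beta\,(\max q-q_{\hat y(t)})-\gamma\operatorname{err}(q)\quad\text{for all }q\ge0\text{ and all }t.\tag{3}$$
For $a,\Delta\ge0$, let $\Psi(a,\Delta)$ be the supremum of $\beta\Delta-\gamma a$ over the $0$-admissible pairs. It is non-decreasing in $\Delta$ and positive for $\Delta>0$ (Lemma 1). Integrating (3) shows that the excess risk of the ordinary average loss is at least $\Psi(\mathcal R^*,\mathcal R(f)-\mathcal R^*)$.

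### 3.1 Classification Calibration

**Definition 1.** The AoRR loss is *calibrated for $P$* if $\mathcal L(f_n)\to\mathcal L^*$ implies $\mathcal R(f_n)\to\mathcal R^*$. The *calibration window* $W$ is the set of $r\in[0,1-1/l)$ such that AoRR is calibrated for every distribution with Bayes error $r$, on any input space.

We exclude $r=1-1/l$ because every classifier is then optimal.

**Theorem 1.** *Under (S1)–(S3) we have $0<\kappa\le1/2$. Let $r\in[0,1-1/l)$ and $\theta=(r-\mu)/(\nu-\mu)$.*

*(i) If $\mu\le r<\mu+\kappa(\nu-\mu)$, then $r\in W$. Moreover, for every $P$ with Bayes error $r$ and every $f$,*
$$\mathcal L(f)-\mathcal L^*\ \ge\ c\,\Psi\big(r-\mu,\ \mathcal R(f)-r\big),\qquad c=\sup_{0<\lambda<h}\Big(1-\frac\lambda h\Big)\Big(1-\frac\theta{\kappa_\lambda}\Big)>0.\tag{4}$$

*(ii) If $r<\mu$ or $r\ge(\mu+\nu)/2$, then $r\notin W$.*

*(iii) There is a constant $C$, depending only on $s$, such that $r\notin W$ whenever $\nu+C\mu<1$ and $r\ge\kappa(\nu+C\mu)$.*

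Appendix A.1 contains the proof. The upper and lower bounds match in two cases:
$$W=[0,\kappa\nu)\quad\text{if }\mu=0,\qquad\qquad W=\Big[\mu,\frac{\mu+\nu}2\Big)\cap\Big[0,1-\frac1l\Big)\quad\text{if }\kappa=\frac12 .$$
Taking $\mu$ small in (iii) shows that no larger constant can replace $\kappa$ in (i), even if one requires $\mu>0$ as in [4].

Convexity is needed for (ii). Consider the non-convex loss $s(t,y)=[1+t_{[2]}-t_y]_+$, where $t_{[2]}$ is the second largest score. This is the top-1 case of the TKML loss [4, 14]. It dominates the 01-loss and equals it when $t$ is a vertex of $\Sigma$. For $\mu\le r<\nu$ it therefore satisfies $(\nu-\mu)(\mathcal L(f)-\mathcal L^*)\ge\min\{\mathcal R(f),\nu\}-r$, and so is calibrated.

## 4 Common Individual Losses

Let $p$ be the softmax of $t$. The power losses, also known as comp-sum losses [9], are
$$s_\alpha(t,y)=\frac{p_y^{-\alpha}-1}{\alpha},\qquad\alpha\ge-1,$$
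where $s_0=-\log p_y$ is cross-entropy. The range $-1\le\alpha<0$ gives generalized cross-entropy [16]. The value $\alpha=1$ gives the exponential loss $\sum_{j\ne y}e^{t_j-t_y}$. The Brier loss is $\|p-e_y\|_2^2$.

**Proposition 1.** *If $l=2$, every loss satisfying (S1)–(S3) has $\kappa=1/2$. For every $l$, the Brier loss and the power losses satisfy (S1)–(S3). The Brier loss has $\kappa=1/2$, and $s_\alpha$ has*
$$\kappa=\frac1{1+(l-1)^{\max\{\alpha,0\}}}.$$

The computation is in Appendix A.2. As an example, take $100$ classes and Bayes error $0.02$. With cross-entropy, AT$_k$ is calibrated for every $\nu>0.04$. With the exponential loss, every $\nu<1$ fails on some such distribution. This separation cannot occur with two classes.

### 4.1 Cross-entropy Loss

For cross-entropy, (4) can be replaced by the optimal bound. We use the convention $0\log0=0$.

**Theorem 2.** *Let $s$ be cross-entropy. Suppose that $\mathcal R^*=r\in[\mu,(\mu+\nu)/2)$ and $\mathcal R(f)=r+\Delta$ with $\Delta>0$. Put $a=r-\mu$ and $\delta=\min\{\Delta,\mu+\nu-2r\}$. Then*
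$$(\nu-\mu)\big(\mathcal L(f)-\mathcal L^*\big)\ \ge\ (a+\delta)\log\frac{2a+2\delta}{2a+\delta}+a\log\frac{2a}{2a+\delta}\ \ge\ \frac{\delta^2}{4a+2\delta}.\tag{5}$$
*For every $l\ge2$ and all such $r,\Delta$ with $r+\Delta\le1/2$, the middle expression is the infimum of the left side over all pairs $(P,f)$ with these errors.*

We prove this in Appendix A.3. The bound is quadratic for small $\Delta$ when $\mu<r$, and linear when $\mu=r$.

### 4.2 Exponential Loss

When $\kappa<1/2$ and $\mu>0$, Theorem 1 leaves a gap at the right end of the window. For the exponential loss we close it up to an absolute constant.

**Theorem 3.** *Let $s$ be the exponential loss and $\mu<r<1-1/l$. Put $\theta=(r-\mu)/(\nu-\mu)$ and $N=\lceil(l-1)(r-\mu)/r\rceil$. If $N\theta\le1/6$, then $r\in W$. If $N\theta\ge1$, then $r\notin W$.*

See Appendix A.4 for the proof. For fixed $0<\mu<\nu$, the window thus has length $\Theta(l^{-1/2})$ as $l\to\infty$, compared with exactly $\nu/l$ for $\mu=0$.

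## 5 Conclusion

We have shown that the calibration of AoRR with any number of classes is governed by the tie index of the individual loss. This gives the exact calibration window for AT$_k$ under (S1)–(S3), and for AoRR with cross-entropy, generalized cross-entropy and the Brier loss.

Two questions remain open. We have not found the exact right endpoint when $\kappa<1/2$ and $\mu>0$. Our guarantees also concern nearly global minimizers, while the difference-of-convex algorithm used in [4] is only guaranteed to reach a critical point.

## 6 Broader Impact

These results can guide the choice of $m$ and $k$. Discarding a fraction larger than the Bayes error, or averaging over too short a range, can let a model misclassify a noiseless sub-population at no cost in the objective. Error rates on small groups should therefore be checked when ranked losses are used.

# Appendix

## A Proofs

We abbreviate
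$$r=\mathcal R^*,\quad d=\nu-\mu,\quad a=r-\mu,\quad \Delta=\mathcal R(f)-r,\quad J=d\,\mathcal L,\quad J^*=d\,\mathcal L^*.$$
The set $S$ is invariant under permutations, and $H_\lambda(q)=\inf_{v\in S}\langle q,[v-\lambda]_+\rangle$.

### A.1 Proof of Theorem 1

The proof uses six lemmas. The first collects elementary facts.

**Lemma 1.**

*(a) $H_\lambda(q)$ is concave, symmetric, positively homogeneous and non-decreasing in $q$. It is jointly continuous in $(\lambda,q)$, and $H_\lambda(e_y)=0$.*

*(b) If $v\in S$, $v_1=v_2$ and $\varepsilon>0$, then some $t$ has $\mathbf s(t)\le v+\varepsilon$ and $\hat y(t)\ne1$. In particular, some $t$ with $\hat y(t)\ne1$ has $s(t,1),s(t,2)\le h+\varepsilon$.*

*(c) We have $h>0$, and $s(t,y)\ge h$ whenever $y\ne\hat y(t)$.*

*(d) The sets $U_\lambda$ are compact and shrink as $\lambda$ grows, and $(\frac12,\frac12,0,\dots,0)\in U_h$. Also, $\kappa_\lambda$ is non-decreasing, is positive for $\lambda>0$, and tends to $\kappa$ as $\lambda\uparrow h$.*

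*(e) If $(\beta,\gamma)$ is $\lambda$-admissible, then $[s(t,y)-\lambda]_+\ge\beta$ for $y\ne\hat y(t)$. For $a,\Delta\ge0$ we have $0\le\Psi(a,\Delta)\le h\Delta$, and $\Psi(a,\Delta)>0$ if $\Delta>0$.*

**Proof.** (a) The function $H_\lambda$ is an infimum of a symmetric family of linear functions with non-negative coefficients. This gives the first four properties and upper semicontinuity. If $q_n\to q$, then $q_n\ge(1-\varepsilon)q$ eventually, which gives lower semicontinuity. Joint continuity follows because $H_\lambda(q)$ is $|q|$-Lipschitz in $\lambda$. The last claim follows from $\inf s=0$ and symmetry.

(b) Take $t$ with $\mathbf s(t)\le v$, and perturb it slightly so that its largest entry is unique. If that entry is the first, exchange the first two entries. For the second claim, average a nearly optimal vector in the definition of $h$ with its image under this exchange. The result is a $v\in S$ with $v_1=v_2\le h+\varepsilon/2$, to which the first claim applies.

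(c) By (b) and (S3) at $q=e_1$, we have $h>0$. For $y\ne\hat y(t)$, (S1) gives $2s(t,y)\ge s(t,y)+s(t,\hat y(t))\ge2h$.

(d) For $q\in\Sigma$, the quantity $\lambda+H_\lambda(q)=\inf_{v\in S}\sum_yq_y\max\{v_y,\lambda\}$ is at least $H(q)$ and is non-decreasing in $\lambda$. By (a), the sets $U_\lambda$ are therefore compact and nested, with $\bigcap_{\lambda<h}U_\lambda=U_h$. By (b), $H_h(\frac12,\frac12,0,\dots,0)=0$, so this vector lies in $U_h$. Compactness now gives $\kappa_\lambda\to\kappa$. For $\lambda>0$, no vertex $e_y$ lies in $U_\lambda$, so $\kappa_\lambda>0$.

(e) Taking $q=e_y$ in (3) proves the first claim. Together with (b), it gives $\beta\le h$ for every $0$-admissible pair, so $\Psi\le h\Delta$. The pair $(0,0)$ is always admissible, so $\Psi\ge0$.

For positivity, put
$$D_b(q)=\inf_{\hat y(t)=b}\langle q,\mathbf s(t)\rangle-H(q),\qquad g_b(q)=\max q-q_b .$$
The function $D_b$ is non-negative, and it is continuous by the argument in (a). Fix $\varepsilon\in(0,1)$. By (S3), its minimum $c_\varepsilon$ over all $b$ and all $q\in\Sigma$ with $g_b(q)\ge\varepsilon$ is positive. By homogeneity, $D_b(q)\ge c_\varepsilon(g_b(q)-\varepsilon|q|)$ for all $q\ge0$.

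If $g_b(q)>0$, then $q_b\le\operatorname{err}(q)$, so $|q|\le g_b(q)+2\operatorname{err}(q)$. If $g_b(q)=0$, then (3) is trivial. Hence $((1-\varepsilon)c_\varepsilon,\,2\varepsilon c_\varepsilon)$ is $0$-admissible. For small $\varepsilon$, this pair has $\beta\Delta-\gamma a>0$. ∎

Next we remove the ranking. A *trimming* is a measurable map $q:\mathcal X\to\mathbb R^l$ with $0\le q\le\eta$ and $\mathbb E|q(X)|=1-\mu$. The following formula combines the threshold of [11] with a population version of the outlier indicators used in [7]. We omit the argument $X$ inside expectations.

**Lemma 2.** *With $\lambda$ ranging over $[0,\infty)$ and $q$ over trimmings,*
$$J(f)=\min_{\lambda,q}\big\{d\lambda+\mathbb E\langle q,[\mathbf s(f)-\lambda]_+\rangle\big\},\tag{6}$$
$$J^*=\inf_{\lambda,q}\Phi(\lambda,q),\qquad\text{where }\ \Phi(\lambda,q)=d\lambda+\mathbb EH_\lambda(q).\tag{7}$$

**Proof.** For fixed $\lambda$, the best trimming removes mass $\mu$ where $Z_f$ is largest, splitting a tie proportionally. The resulting value is
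$$d\lambda+\int_\mu^1[Z_f^\downarrow(u)-\lambda]_+\,du\ \ge\ \int_\mu^\nu\max\{Z_f^\downarrow(u),\lambda\}\,du\ \ge\ J(f).$$
Equality holds at $\lambda=Z_f^\downarrow(\nu)$, which proves (6).

For (7), minimize over $f$ pointwise. A measurable $\varepsilon$-optimal choice is obtained by taking, for each $x$, the first $\varepsilon$-optimal score in a fixed dense sequence of $\mathbb R^l$. ∎

The next lemma deals with the non-convexity of the problem. It replaces an arbitrary trimming by one that keeps the Bayes label intact, while retaining the full excess error $\Delta$ in the bound. Call a trimming *top-preserving* if $\max q(x)=\max\eta(x)$ for all $x$. Such a trimming has $\mathbb E\operatorname{err}(q)=(1-\mu)-(1-r)=a$.

**Lemma 3.** *Let $r\ge\mu$. For every trimming $q$ there is a top-preserving trimming $q'$ such that, for all $f$, all $\lambda\ge0$ and all $\lambda$-admissible $(\beta,\gamma)$,*
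$$\mathbb E\langle q,[\mathbf s(f)-\lambda]_+\rangle\ \ge\ \mathbb EH_\lambda(q')+\beta\Delta-\gamma a .$$
*In particular, the infimum in (7) can be restricted to top-preserving trimmings.*

**Proof.** Put $\eta^*=\max\eta$, $n_+=[\,|q|-\eta^*]_+$ and $n_-=[\eta^*-|q|\,]_+$. Since $\mathbb En_+-\mathbb En_-=a\ge0$, there is a constant $\rho\in[0,1]$ with
$$\rho\,\mathbb En_+=a,\qquad(1-\rho)\,\mathbb En_+=\mathbb En_- .$$
Construct $q'(x)\le\eta(x)$ by filling the labels in decreasing order of $\eta_y(x)$, with ties ordered by index, until the total mass is $\eta^*+\rho n_+$. Then $\mathbb E|q'|=1-r+a=1-\mu$, so $q'$ is a top-preserving trimming, and $\operatorname{err}(q')=\rho n_+$.

Fix $x$, and write $b=\hat y(f(x))$ and $u=[\mathbf s(f(x))-\lambda]_+$. We claim that
$$\langle q,u\rangle\ \ge\ H_\lambda(q')+\beta(\eta^*-\eta_b)+\beta\big((1-\rho)n_+-n_-\big)-\gamma\rho n_+ .\tag{8}$$
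Taking expectations in (8) proves the stated inequality. By Lemma 1(e), $u_y\ge\beta$ for all $y\ne b$. There are two cases.

1. Suppose $|q|\le\eta^*$. Then $n_+=0$ and $q'$ is a multiple of a vertex, so $H_\lambda(q')=0$. Also $\langle q,u\rangle\ge\beta(|q|-q_b)\ge\beta(\eta^*-n_--\eta_b)$, which is (8).

2. Suppose $|q|>\eta^*$. The labels other than $b$ carry mass $|q|-q_b\ge n_+$. Remove mass $(1-\rho)n_+$ from them to obtain $q^\circ$. Then
$$\langle q,u\rangle\ge\langle q^\circ,u\rangle+\beta(1-\rho)n_+,\qquad|q^\circ|=|q'|,\qquad 0\le q^\circ\le\eta .$$
Let $\phi_j$ denote the sum of the $j$ largest entries. For every $j$,
$$\phi_j(q^\circ)\le\min\{\phi_j(\eta),|q'|\}=\phi_j(q').$$
Rado's theorem [10] states that these inequalities, together with equal total sums, make $q^\circ$ a convex combination of permutations of $q'$. Apply (3) to each of those permutations and average. The values of $H_\lambda$, $\max$ and $\operatorname{err}$ are the same for all of them, so
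$$\langle q^\circ,u\rangle\ge H_\lambda(q')+\beta(\eta^*-q_b^\circ)-\gamma\rho n_+ .$$
Since $q^\circ_b\le\eta_b$ and $n_-=0$, this gives (8).

The last assertion follows from (6) and (7) by taking $(\beta,\gamma)=(0,0)$. ∎

The next two lemmas control the dependence on the threshold.

**Lemma 4.** *For $q\ge0$ and $0<\lambda'\le\lambda$,*
$$H_{\lambda'}(q)-H_\lambda(q)\le\operatorname{err}(q)\int_{\lambda'}^\lambda\frac{du}{\kappa_u}.$$

**Proof.** Sion's theorem [12] allows us to exchange an infimum over a convex set with a maximum over a compact convex set when the function is continuous and affine in each variable. Hence
$$H_\lambda(q)=\inf_{v\in S}\max_{0\le w\le q}\langle w,v-\lambda\rangle=\max_{0\le w\le q}\{H(w)-\lambda|w|\}.$$
Let $w$ attain the maximum at $\lambda'$. Then
$$H_{\lambda'}(w)\le H_{\lambda'}(q)=H(w)-\lambda'|w|\le H_{\lambda'}(w),$$
so either $w=0$ or $w/|w|\in U_{\lambda'}$. The function $\operatorname{err}(w)=\min_y\sum_{j\ne y}w_j$ is non-decreasing, and therefore $\kappa_{\lambda'}|w|\le\operatorname{err}(w)\le\operatorname{err}(q)$. Using the same $w$ at $\lambda$ gives
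$$H_{\lambda'}(q)-H_\lambda(q)\le(\lambda-\lambda')|w|\le(\lambda-\lambda')\operatorname{err}(q)/\kappa_{\lambda'} .$$
Apply this on each interval of a partition of $[\lambda',\lambda]$ and let the mesh tend to zero. The Riemann sums converge because $1/\kappa_u$ is monotone. ∎

**Lemma 5.** *If $(\beta,\gamma)$ is $0$-admissible and $\tau=[1-\lambda/h]_+$, then $(\tau\beta,\tau\gamma)$ is $\lambda$-admissible.*

**Proof.** Fix $q$ and $t$, and write $v=\mathbf s(t)$ and $b=\hat y(t)$. We may assume that $\lambda<h$ and $q_b<q_i=\max q$, since (3) is otherwise trivial.

Let $\bar v\in S$ be obtained by replacing $v_i$ and $v_b$ with their mean. Since $v_b\le v_i$, we have $\langle q,\bar v\rangle\le\langle q,v\rangle$. By the definition of $h$ and Lemma 1(c), $\bar v\ge h$. For any $v'\in S$, the vector $(1-\tau)\bar v+\tau v'$ thus lies in $S$ and has all entries at least $(1-\tau)h=\lambda$. Optimizing over $v'$ gives
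$$H_\lambda(q)\le(1-\tau)\langle q,v\rangle+\tau H(q)-\lambda|q| .$$
Subtracting this from $\langle q,[v-\lambda]_+\rangle\ge\langle q,v\rangle-\lambda|q|$, we obtain
$$\langle q,[v-\lambda]_+\rangle-H_\lambda(q)\ge\tau\big(\langle q,v\rangle-H(q)\big).$$
The claim follows from $0$-admissibility. ∎

The last lemma produces counterexamples. Call an input $x_0$ *noiseless* if $\eta(x_0)=e_1$.

**Lemma 6.** *Suppose that $P$ has finite support and a noiseless input $x_0$ of positive mass. If restricting (7) to $\lambda\ge h$ does not change the infimum, then AoRR is not calibrated for $P$.*

**Proof.** Choose $\lambda\ge h$, $q$ and $f$ so that the expression in braces in (6) is at most $J^*+\varepsilon$. By Lemma 1(b), we can replace $f(x_0)$ with a score $t$ such that $\hat y(t)\ne1$ and $s(t,1)\le h+\varepsilon$. The new function has $J\le J^*+2\varepsilon$ and excess error at least $\Pr(X=x_0)$. ∎

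**Proof of Theorem 1.** Lemma 1(c,d) gives $0<\kappa\le1/2$.

**Part (i).** For the moment assume only that $r\ge\mu$. Given $f$, let $(\lambda,q)$ attain (6). For every $\lambda$-admissible pair, Lemma 3 gives
$$J(f)\ge\Phi(\lambda,q')+\beta\Delta-\gamma a .$$
Fix $\lambda_0>0$. If $\lambda\le\lambda_0$, use $\Phi(\lambda,q')\ge J^*$. If $\lambda>\lambda_0$, use Lemma 4, the identity $\mathbb E\operatorname{err}(q')=a$, and $\Phi(\lambda_0,q')\ge J^*$. In both cases,
$$J(f)-J^*\ \ge\ \beta\Delta-\gamma a+\int_{\lambda_0}^{\max\{\lambda,\lambda_0\}}\Big(d-\frac a{\kappa_u}\Big)\,du .\tag{9}$$

Now let $0\le\theta<\kappa$. By Lemma 1(d), some $\lambda_0\in(0,h)$ has $\kappa_{\lambda_0}>\theta$, so $c>0$. For any such $\lambda_0$, put $\sigma=d(1-\theta/\kappa_{\lambda_0})\in(0,1]$. Write $\Psi=\Psi(a,\Delta)$, which is at most $h$ by Lemma 1(e). Then (9) and Lemma 5 give
$$J(f)-J^*\ \ge\ \Big[1-\frac\lambda h\Big]_+\Psi+\sigma[\lambda-\lambda_0]_+\ \ge\ \frac{\sigma\Psi}h\big([h-\lambda]_++[\lambda-\lambda_0]_+\big)\ \ge\ \sigma\Big(1-\frac{\lambda_0}h\Big)\Psi .$$
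Dividing by $d$ and optimizing over $\lambda_0$ proves (4). Calibration follows because $\Psi$ is non-decreasing in $\Delta$ and positive for $\Delta>0$.

**Part (ii), $r<\mu$.** Choose $\xi\in(0,\mu-r]$ with $r'=r/(1-\xi)<1-1/l$. Take a noiseless input $x_0$ of mass $\xi$, and an input $x_1$ of mass $1-\xi$ with
$$\eta(x_1)=\Big(1-r',\frac{r'}{l-1},\dots,\frac{r'}{l-1}\Big).$$
The Bayes error is $r$. Let $f$ misclassify $x_0$ and satisfy $s(f(x_1),1)\le\varepsilon$. Then $\Pr(Z_f>\varepsilon)\le\xi+r\le\mu$, so $\mathcal L(f)\le\varepsilon$. The excess error is at least $\xi$ for every $\varepsilon$, so $r\notin W$.

**Part (ii), $r\ge(\mu+\nu)/2$.** Take a single input with
$$\eta_1=1-r,\qquad\eta_2=\max\{\nu-r,\ r/(l-1)\},$$
and spread the remaining mass equally over the other labels. Our assumptions give $\eta_2\le r$ and $\eta_1>\eta_2\ge\dots\ge\eta_l$. The Bayes error is $r$.

For $v\in S$, let $J(v)$ be the integral in (1) for the variable $v_Y$, so that $J^*=\inf_{v\in S}J(v)$. Sorting $v$ in increasing order cannot increase any probability $\Pr(v_Y>z)$. We may therefore restrict the infimum to sorted vectors.

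For sorted $v$, the decreasing rearrangement of $v_Y$ equals $v_1$ on $(r,1)$, equals $v_2$ on $(r-\eta_2,r)$, and so on. Hence $J(v)=\langle w,v\rangle$ for a fixed $w\ge0$ with $w_1=[\nu-r]_+$. If $w_1>0$, then $w_2=\min\{\eta_2,r-\mu\}\ge\nu-r$. Thus $w_2\ge w_1$ in all cases.

Replacing $v_1$ and $v_2$ with their mean keeps $v$ sorted and in $S$, and does not increase $J(v)$. By Lemma 1(b), $J^*$ is therefore approached by scores with $\hat y\ne1$. Their excess error is at least $\eta_1-\eta_2>0$.

**Part (iii).** Choose $q^\star\in U_h$ with $\operatorname{err}(q^\star)=\kappa$, and let $1/C$ be its smallest positive entry. Since $q^\star$ is not a vertex, $C\ge2$. Put $M=\nu+C\mu<1$. If $r\ge M/2$, part (ii) applies, so assume $\kappa M\le r<M/2$.

Give mass $1-M$ to a noiseless input. Divide the mass $M$ among finitely many *noisy* inputs, each with conditional distribution $q^\star$ or $(\frac12,\frac12,0,\dots,0)$, in proportions that make the Bayes error $r$. If $\mu>0$, give each noisy input mass at most $\mu$.

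The trimmings form the intersection of a box with a hyperplane. Since $\Phi(\lambda,\cdot)$ is concave, it attains its minimum at a vertex $q$ of this polytope. At a vertex, at most one coordinate lies strictly between its bounds.

We claim that the noisy inputs with $q(x)=\eta(x)$ have total mass at least $d$. This is clear if $\mu=0$. If $\mu>0$, every altered noisy input, with at most one exception, loses an entire label of conditional probability at least $1/C$. The total removed mass is $\mu$, so the altered noisy inputs have mass at most $C\mu+\mu$. The others have mass at least $M-C\mu-\mu=d$.

Let $\lambda\le h$. On the unaltered noisy inputs, $q(x)\in U_h\subseteq U_\lambda$, so $H_\lambda(q(x))-H_h(q(x))=h-\lambda$. Elsewhere this difference is non-negative. Hence $\Phi(\lambda,q)\ge\Phi(h,q)$, and Lemma 6 shows that $r\notin W$. ∎

### A.2 Proof of Proposition 1

Let $l=2$ and $q\in U_h$, so that $H(q)\ge h$. If $q_1>q_2$, Lemma 1(b) gives wrong predictions with conditional risk at most $h+\varepsilon$ for every $\varepsilon>0$. This contradicts (S3). By symmetry, $q_1=q_2$, so $\kappa=1/2$.

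The power and Brier losses are symmetric and convex in the softmax $p$, and they give the smallest loss to the largest entry of $p$. So (S1) and (S2) hold.

For $\alpha=-1$ the loss is $1-p_y$, so $H=\operatorname{err}$ and $h=1/2$. A predicted label $b$ has $p_b\ge1/l$, and hence conditional excess risk at least $(\max q-q_b)/l$. This is (S3). Every $q\in U_h$ has $\operatorname{err}(q)=H(q)\ge1/2$, so $\kappa=1/2$.

In the other cases, the conditional risk extends continuously to $p\in\Sigma$ with values in $[0,\infty]$, where terms with $q_y=0$ are omitted. It has a unique minimizer $p(q)$. For the Brier loss, $p(q)=q$. For $\alpha>-1$, the Lagrange conditions and strict convexity on the support of $q$ give $p_y(q)\propto q_y^{1/(1+\alpha)}$.

By compactness, every minimizing sequence converges to $p(q)$, whose entries are ordered as those of $q$. This proves (S3). It also shows that
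$$q\in U_\lambda\iff\text{every label with }q_y>0\text{ has loss at least }\lambda\text{ at }p(q).\tag{10}$$

Assume $q_1=\max q$. For the Brier loss, $h=1/2$, and the loss of label $1$ at $p=q$ is at most $2\operatorname{err}(q)^2$. By (10), $\kappa=1/2$.

For $s_\alpha$, the level $h$ is the loss at $p_y=1/2$. Hence
$$q\in U_h\iff\sum_{j\ge2}x_j\ge1,\qquad\text{where }x_j=(q_j/q_1)^{1/(1+\alpha)}\in[0,1].\tag{11}$$
We minimize $\operatorname{err}(q)/(1-\operatorname{err}(q))=\sum_{j\ge2}x_j^{1+\alpha}$ under this constraint. If $\alpha\le0$, then $x_j^{1+\alpha}\ge x_j$, and the minimum is $1$. If $\alpha>0$, Jensen's inequality gives the minimum $(l-1)^{-\alpha}$, attained at $x_j=1/(l-1)$. The formula for $\kappa$ follows. ∎

### A.3 Proof of Theorem 2

Here $h=\log2$ and $2a+\delta=\min\{2a+\Delta,d\}$. By (10), every $q\in U_u$ has $\max q\le e^{-u}$, so $\kappa_u\ge1-e^{-u}$.

**Admissible pairs.** We show that, for $1/2\le z<1$ with $z\le e^{-\lambda}$, the pair
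$$(\beta,\gamma)=\big(\log 2z,\ -\log(4z(1-z))\big)$$
is $\lambda$-admissible. We use a two-coordinate perturbation, as is standard for the average loss [9].

Let $p$ be the softmax of $t$ and $b=\hat y(t)$. We may assume $q_b<q_i=\max q$. Put $\pi=p_i+p_b$, and replace $(p_i,p_b)$ with $(z\pi,(1-z)\pi)$. Both new entries are at most $e^{-\lambda}$, so their losses are at least $\lambda$. The left side of (3) is therefore at least
$$q_i\log\frac{z\pi}{p_i}+q_b\log\frac{(1-z)\pi}{p_b}=\beta(q_i-q_b)-\gamma q_b+(q_i-q_b)\log\frac{\pi}{2p_i}+q_b\log\frac{\pi^2}{4p_ip_b}.$$
The last two terms are non-negative, because $p_i\le p_b$ and $\pi^2\ge4p_ip_b$. Since $q_b\le\operatorname{err}(q)$, the pair is admissible.

**Lower bound.** Define the continuous function
$$g(u)=(a+\delta)\log(2e^{-u})+a\log\big(2(1-e^{-u})\big)\quad(0<u\le\log2),\qquad g(u)=0\quad(u>\log2).$$
For every positive $u\ge\lambda$, some $\lambda$-admissible pair has $\beta\Delta-\gamma a\ge g(u)$. Indeed, take $z=e^{-u}$ if $u\le\log2$, and the pair $(0,0)$ otherwise.

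For $u<\log2$,
$$-g'(u)=2a+\delta-\frac a{1-e^{-u}}\le d-\frac a{\kappa_u}.$$
For $u>\log2$, we have $-g'(u)=0\le d-2a\le d-a/\kappa_u$. With $\lambda_1=\max\{\lambda,\lambda_0\}$, inequality (9) gives
$$J(f)-J^*\ge g(\lambda_1)-\int_{\lambda_0}^{\lambda_1}g'(u)\,du=g(\lambda_0)\qquad\text{for all }\lambda_0>0 .$$
Letting $e^{-\lambda_0}$ tend to $z^*=(a+\delta)/(2a+\delta)$ proves the first inequality in (5).

The middle expression in (5) is $2a+\delta$ times the Kullback–Leibler divergence of the Bernoulli law with mean $z^*$ from the one with mean $1/2$. By Pinsker's inequality, this divergence is at least $2(z^*-1/2)^2$. This proves the second inequality.

**Optimality.** Let $r+\Delta\le1/2$, and put $M=1-2a-\Delta-\mu$, so that $M\ge\mu+\Delta$. Take two inputs $x_1$ and $x_2$ whose joint masses on labels $1$ and $2$ are $(a+\Delta,a)$ and $(M,\mu)$. All other labels have mass zero. The Bayes error is $r$.

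Let the softmax of $f_n(x_1)$ tend to $(\frac12,\frac12,0,\dots,0)$ while predicting label $2$. Let the softmax of $f_n(x_2)$ tend to $e_1$ while predicting label $1$. Then $\mathcal R(f_n)=r+\Delta$. In (6), trim label $2$ at $x_2$ and take the better of $\lambda=0$ and $\lambda=\log2$. This gives
$$\limsup_nJ(f_n)\le(2a+\delta)\log2 .$$

A top-preserving trimming has joint masses $(a+\Delta,(1-\xi)a)$ and $(M,\xi a)$ for some $\xi\in[0,1]$ with $\xi a\le\mu$. Put $w=(a+\delta,a,0,\dots,0)$. These two mass vectors dominate $(1-\xi)w$ and $\xi w$, respectively, because $\xi(a+\delta)\le\mu+\Delta\le M$. Since $|w|\le d$, Lemma 1(a) gives
$$\Phi(\lambda,q)\ge d\lambda+H_\lambda(w)\ge H(w).$$
By Lemma 3, $J^*\ge H(w)=\sum_yw_y\log(|w|/w_y)$. Finally, $(2a+\delta)\log2-H(w)$ is the middle expression in (5). ∎

### A.4 Proof of Theorem 3

The loss is $1/p_y-1$, so $h=1$.

**The case $N\theta\le1/6$.** At each $x$, keep a most likely label in full, and keep mass $(a/r)\operatorname{err}(\eta(x))$ from the next $N$ most likely labels. This is possible because those labels carry at least a fraction $N/(l-1)\ge a/r$ of $\operatorname{err}(\eta(x))$. The total retained mass is $1-r+a=1-\mu$, so this defines a trimming.

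Assign probability $0.7$ to the most likely label and $0.3/N$ to each of the next $N$ labels. This vector is a limit of softmax vectors. With $\lambda=3/7$, formula (7) gives
$$\mathcal L^*\le\frac37+\frac{10N\theta}3\le\frac{62}{63}.$$
The threshold attaining (6) satisfies $\lambda\le\mathcal L(f)$. Taking $\lambda_0>\lambda$ in (9) and using Lemma 5, we obtain
$$J(f)-J^*\ge[1-\mathcal L(f)]_+\,\Psi(a,\Delta).$$
Along any minimizing sequence, the first factor tends to a limit of at least $1/63$. Hence $\Delta\to0$, and $r\in W$.

**The case $N\theta\ge1$.** By Theorem 1(ii), we may assume $\theta<1/2$, that is, $a<\nu-r$. Put $\omega=r/(l-1)$. Then
$$\frac a\omega>N-1\ge\frac1\theta-1=\frac{\nu-r}a .$$
Hence $a^2>\omega(\nu-r)$, and in particular $\omega<\nu-r$.

Take a noiseless input of mass $1-\nu$ and a second input with joint masses $(\nu-r,\omega,\dots,\omega)$. The Bayes error is $r$. A top-preserving trimming $q$ leaves joint masses $w$ at the second input, with $w_1=\nu-r$, $\sum_{j\ge2}w_j=a$, and $w_j\le\omega$ for $j\ge2$. Thus $|w|=d$ and
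$$\sum_{j\ge2}\sqrt{w_j}\ \ge\ \frac a{\sqrt\omega}\ >\ \sqrt{w_1}.$$
By (11), $w/d\in U_h$. Therefore $\Phi(\lambda,q)=d\lambda+H_\lambda(w)=H(w)$ for all $\lambda\le h$. Lemmas 3 and 6 now give $r\notin W$. ∎
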